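# Online Bitrate Selection for 360-Degree Video Streaming Without a Given Reference Field of View

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tang and Wong describe the viewer of a 360-degree video by a preference relative to a reference field of view (FoV), which must be supplied for every segment. We ask what is lost when nobody supplies it. A server streams $I$ segments to $U$ users and competes with the best reference FoVs and personal bitrate profiles in hindsight. Within one feedback delay, each user may request $D$ segments, and each segment may be requested by $C$ users. We propose an algorithm, called REF360, whose regret over $T$ requests is, for a fixed tiling, of order

$$\min\left\{T,\ \sqrt{T\cdot\frac{UD-IC}{\ln (UD)-\ln (IC)}\cdot\ln\frac{eUI}{DC}}\right\}.$$

Under linear viewing utility, we prove a matching lower bound for all values of the five parameters. Refining the tiling costs only a logarithmic factor. The running time is polynomial in $U$, $I$, and $T$, although the benchmark is NP-hard to compute. The analysis rests on a matrix trace inequality that replaces the larger of the row and column variances by their logarithmic mean.

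**Index Terms**—360-degree video streaming, reference field of view, online matrix prediction, delayed feedback, minimax regret.

## 1 Introduction

### 1.1 Background and Motivation

In tiled 360-degree streaming, the bitrate of each tile is chosen before the user's FoV is known. The FoV depends on both the scene and the person. Tang and Wong in [1] separated these two influences. They attach a *reference FoV* to every segment and number the tiles cyclically from it. In these coordinates, a habit such as looking to the right of the main object becomes a fixed bitrate profile, which can be learned online.

The reference in [1] comes from the producer or from an object detector. If neither is available, the audience is the remaining source of information. However, an observed FoV reveals the reference only if the user's habit is known, and it reveals the habit only if the reference is known. Moreover, a FoV is observed only at playback, so a large audience has many observations pending at once. We ask whether references and habits can be learned together efficiently, and at what cost in quality of experience (QoE).

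### 1.2 Related Work

The algorithm in [1] serves one user with a given reference. Zeynali *et al.* in [2] proved QoE guarantees when the viewing probabilities of the tiles are given. Xie *et al.* in [3] designed a system that learns from other users. To our knowledge, regret against the best reference in hindsight has not been studied.

The closest framework is online local learning, introduced by Christiano in [4]. There, $n$ items carry labels from a set of size $L$, and each payoff depends on two labels. Awasthi *et al.* in [5] obtained regret $O(\sqrt{nLT})$. They also showed that, under the planted clique conjecture, no efficient algorithm improves the exponent of $L$ for general payoffs. In our problem, a segment has one label per tile, and a user has exponentially many. These works also assume immediate feedback.

General methods for delayed feedback [6]–[8] multiply the regret by the square root of the typical number of pending observations. This number can be as large as $\min\{UD,IC\}$, in which case the resulting bound is vacuous for an audience that watches the video once.

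Hazan *et al.* in [9] applied matrix exponential weights to online matrix prediction. Foster *et al.* in [10] gave a potential that adapts to the row and column variances, and our forecaster has the same form. Adapted to batches of scalar entries, these analyses give regret of order $\sqrt{T\max\{UD,IC\}\ln(U+I)}$. We improve both the maximum and the logarithm, and we show that no further improvement is possible.

### 1.3 Solution Approach and Contributions

REF360 does not estimate the reference. It forecasts the QoE that the benchmark would obtain at every possible FoV, and it selects bitrates whose largest shortfall from this forecast is smallest. Each Fourier coefficient of the benchmark's QoE is a rank-one matrix indexed by users and segments. Separating unknown shifts by frequency is familiar from multireference alignment [11].

Our contributions are as follows.

- *Learning Without a Reference:* REF360 handles concave utility, intra-segment degradation, and finite or continuous bitrate sets. Its regret depends only logarithmically on the number of tiles (Theorem 1). It extends to changing preferences (Theorem 2).
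- *Trace Inequality:* Lemma 3 allows the row and column variances to be weighted unequally. This produces the logarithmic mean in the regret.
- *Performance Limits:* The dependence on $U,I,T,D,C$ is optimal up to a constant (Theorem 3). The logarithmic factor can be necessary even when every user watches the video once and in order (Theorem 4).

Section 2 gives the model, Section 3 the algorithm, and Section 4 the lower bounds. Section 5 concludes.

## 2 System Model

### 2.1 Model Setting

#### 2.1.1 Video Model

There are $I$ segments. As in [1], each is an $M\times N$ torus of unit tiles, indexed by $\mathcal K=\mathbb Z_M\times\mathbb Z_N$. Let $K=MN$. The bitrate set $\mathcal R\subset[0,\infty)$ is finite or a closed interval, with extreme values $R_{\min}<R_{\max}$. Let $\Delta=R_{\max}-R_{\min}$.

A *profile* is a vector $x\in\mathcal R^K$ of bitrates relative to the reference FoV. If the reference is at $s\in\mathcal K$, the profile gives the allocation $\sigma_sx$, where $(\sigma_sx)_k=x_{k-s}$.

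#### 2.1.2 User Model

There are $U$ users. A FoV is an $F_1\times F_2$ rectangle on the torus. Let $F=F_1F_2$ and $\rho=\min\{F_1/M,F_2/N\}$. The corner $z$ of the FoV lies on the grid $\mathcal Z$ of spacing $1/h$, for an integer $h\ge1$. This grid has $H=h^2K$ points. Let $\omega_k(z)$ be the area of tile $k$ inside the FoV. The viewing bitrate of an allocation $r$ is $\mu(r,z)=\sum_k\omega_k(z)r_k$.

### 2.2 Problem Formulation

#### 2.2.1 User's QoE

We use the per-segment objective of [1], with a common utility for all segments. After removing the terms that do not depend on the current decision, it is

$$Q(r;y)=\upsilon(\mu(r,z))+l^{E}\mu(r,z)-l^{A}\sum_k\omega_k(z)\Big[\frac{\mu(r,z)}{F}-r_k\Big]^+-\theta\|r\|_1. \tag{1}$$

The utility $\upsilon$ is concave and $\gamma$-Lipschitz, with $\gamma>0$. The coefficients $l^E,l^A\ge0$ weight the inter-segment and intra-segment degradation. The price $\theta$ is the unit rebuffering loss times the segment length, divided by the downloading capacity. It lies in a known interval $[\theta_0,\theta_1]$ with $\theta_0<\theta_1$. We call $y=(z,\theta)$ the *outcome*. For a distribution $\pi$ on $\mathcal R^K$, let $Q(\pi;y)=\mathbb E_{r\sim\pi}Q(r;y)$.

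#### 2.2.2 Requests and Feedback

There are at most $T$ requests. In request $t$, user $u_t$ asks for segment $i_t$, and the server draws an allocation from a distribution $\pi_t$. The outcome $y_t$ is reported later. Requests, outcomes, and reporting times are arbitrary fixed sequences subject to the following condition.

**Condition 1 (Concurrency).** *Time is divided into slots such that:*

- *each outcome is reported by the end of the slot after that of its request;*
- *within a slot, each user makes at most $D$ requests, each segment is requested at most $C$ times, and no user–segment pair occurs twice.*

A slot can be taken as the longest time from request to playback. Then $D$ is proportional to the buffer size, and $C$ counts the users at nearly the same point of the video. We take integers $1\le D\le I$ and $1\le C\le U$. The server knows $U,I,T,D,C$.

#### 2.2.3 Performance Metric

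The benchmark chooses a reference for each segment and a profile for each user:

$$\mathrm{Reg}=\max_{s_1,\dots,s_I\in\mathcal K}\ \max_{x_1,\dots,x_U\in\mathcal R^K}\ \sum_t\big(Q(\sigma_{s_{i_t}}x_{u_t};y_t)-Q(\pi_t;y_t)\big). \tag{2}$$

Our bounds use the logarithmic mean

$$\mathrm{LM}(\kappa,\kappa')=\int_0^1\kappa^\tau(\kappa')^{1-\tau}d\tau=\frac{\kappa-\kappa'}{\ln\kappa-\ln\kappa'},$$

where $\mathrm{LM}(\kappa,\kappa)=\kappa$. It is symmetric, increasing, and homogeneous of degree one, and it lies between the geometric and arithmetic means. Define

$$\ell=\mathrm{LM}(UD,IC),\qquad \lambda=\ln\Big(1+2H\sqrt{\tfrac{UI}{DC}}\Big),\qquad \lambda_0=\ln\frac{eUI}{DC}.$$

The scale of the QoE is measured by

$$W_1=(\gamma+l^E+2l^A)F\Delta,\qquad W_2=\tfrac12(\theta_1-\theta_0)KR_{\max},\qquad \Lambda=\frac{W_1}{\rho}\sqrt{1+\ln H}+W_2 .$$

When tiles are subdivided, their bitrates shrink in proportion to their areas, so $W_1$, $W_2$, and $\rho$ do not change.

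## 3 Online Algorithm Design

We first reduce each request to a forecasting problem. We then present the algorithm, bound its regret, and modify it for changing preferences.

### 3.1 Per-Request Problem

#### 3.1.1 Spectrum of the QoE

Let $\mathrm j=\sqrt{-1}$. The *frequencies* are the $H$ integer pairs $\xi$ with $-hM/2<\xi_1\le hM/2$ and $-hN/2<\xi_2\le hN/2$. Let $\chi_\xi(z)=\exp(2\pi\mathrm j(\xi_1z_1/M+\xi_2z_2/N))$. Define

$$\psi_\xi(y)=\chi_\xi(z)\quad(\xi\ne0),\qquad \psi_0(y)=\frac{\theta_0+\theta_1-2\theta}{\theta_1-\theta_0}.$$

Thus $|\psi_\xi|\le1$, and frequency zero carries the price.

**Lemma 1 (Spectrum of the QoE).** *There are weights $w_\xi>0$ with $\sum_\xi w_\xi\le\Lambda$ such that, for every profile $x$, there are numbers $\bar Q(x)\in\mathbb R$ and $a_\xi(x)\in\mathbb C$ satisfying*

$$Q(\sigma_sx;y)=\bar Q(x)+\sum_\xi a_\xi(x)\overline{\chi_\xi(s)}\,\psi_\xi(y)\ \text{ for all } s,y,\qquad \sum_\xi\frac{|a_\xi(x)|^2}{w_\xi}\le\Lambda. \tag{3}$$

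*Proof.* Write $Q(x;y)=\phi(z)-\theta\|x\|_1$. Since $\omega_{k+s}(z)=\omega_k(z-s)$, we have $Q(\sigma_sx;y)=\phi(z-s)-\theta\|x\|_1$. Expand $\phi=\sum_\xi\hat\phi(\xi)\chi_\xi$ on $\mathcal Z$. The identity in (3) then holds with $a_\xi=\hat\phi(\xi)$ for $\xi\ne0$ and $a_0=\frac12(\theta_1-\theta_0)\|x\|_1\le W_2$.

Move the FoV horizontally by $1/h$. It gains and loses regions of equal area, at most $F_1/h$. Hence $\sum_k\omega_k(z)c_k$ changes by at most $\Delta F_1/h$ whenever the numbers $c_k$ lie in an interval of length $\Delta$. This bounds the change of $\mu$. The intra-segment sum in (1) changes by at most $\Delta F_1/h$ through its weights, and by at most the same amount through $\mu/F$. Therefore $\phi$ changes by at most $W_1/(hF_2)\le W_1/(\rho hN)$.

Since $|e^{2\pi\mathrm j\xi_2/(hN)}-1|\ge4|\xi_2|/(hN)$, Parseval's identity gives $\sum_\xi\xi_2^2|\hat\phi(\xi)|^2\le W_1^2/(16\rho^2)$. Adding the vertical counterpart, we obtain

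$$\sum_{\xi\ne0}\|\xi\|^2|a_\xi|^2\le\frac{W_1^2}{8\rho^2}.$$

There are $8m$ integer pairs of maximum norm $m$, so $\sum_{\xi\ne0}\|\xi\|^{-2}\le8(1+\ln H)$. Both claimed bounds follow with

$$w_0=W_2,\qquad w_\xi=\frac{W_1}{8\rho\sqrt{1+\ln H}\,\|\xi\|^2}\quad(\xi\ne0).\qquad\blacksquare$$

#### 3.1.2 Per-Request Optimization Problem

Given complex numbers $Y_{t,\xi}$, the *forecast* for request $t$ is $f_t(y)=\operatorname{Re}\sum_\xi Y_{t,\xi}\psi_\xi(y)$. The server solves the zero-sum game

$$\min_{\pi}\ \max_{p}\ \mathbb E_{y\sim p}\big[f_t(y)-Q(\pi;y)\big], \tag{4}$$

where $p$ ranges over distributions on the finite set $\mathcal Z\times\{\theta_0,\theta_1\}$. A saddle point $(\pi_t,p_t)$ exists by the minimax theorem. When $y_t$ is reported, the server computes

$$g_{t,\xi}=\psi_\xi(y_t)-\mathbb E_{y\sim p_t}\psi_\xi(y),\qquad |g_{t,\xi}|\le2. \tag{5}$$

The second term compensates for forecasts that no allocation can attain, in the spirit of the constraint reduction in [12].

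**Lemma 2 (Regret of Each Request).** *For every profile $x$ and reference $s$,*

$$Q(\sigma_sx;y_t)-Q(\pi_t;y_t)\le\operatorname{Re}\sum_\xi\big(a_\xi(x)\overline{\chi_\xi(s)}-Y_{t,\xi}\big)g_{t,\xi}.$$

*Proof.* Let $r=\sigma_sx$. The function $f_t(y)-Q(\pi_t;y)$ is at most the value of (4) when $\theta\in\{\theta_0,\theta_1\}$. It is affine in $\theta$, so the same holds at $y_t$. By the optimality of $p_t$, the value is at most $\mathbb E_{p_t}[f_t(y)-Q(r;y)]$. Hence

$$Q(r;y_t)-Q(\pi_t;y_t)\le\big[Q(r;y_t)-f_t(y_t)\big]-\mathbb E_{p_t}\big[Q(r;y)-f_t(y)\big].$$

Substituting (3) cancels $\bar Q(x)$ and gives the claim. $\blacksquare$

### 3.2 Online Bitrate Selection Algorithm

Let $\ell_*=\mathrm{LM}(\sqrt{IC},\sqrt{UD})$, which equals $2\ell/(\sqrt{IC}+\sqrt{UD})$. The parameters are

$$\alpha=\frac{\ell_*}{\sqrt{IC}},\qquad \beta=\frac{\ell_*}{\sqrt{UD}},\qquad \eta=\frac13\sqrt{\frac{\lambda UI}{T\ell}},\qquad \delta=\frac{\Lambda\sqrt{DC}}{H}. \tag{6}$$

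Matrices are indexed by the disjoint union of the users and the segments, with unit vectors $\mathbf e_u$ and $\mathbf e_i$. For slot $n$ and frequency $\xi$, define

$$G_{n,\xi}=\frac12\sum_{t\text{ in slot }n}\overline{g_{t,\xi}}\,\mathbf e_{u_t}\mathbf e_{i_t}^\top,\qquad L_{n,\xi}=G_{n,\xi}+G_{n,\xi}^*,$$

$$V_{n,\xi}=\alpha G_{n,\xi}G_{n,\xi}^*+\beta G_{n,\xi}^*G_{n,\xi}.$$

**Algorithm 1 (REF360).** For each slot $n=1,2,\dots$:

1. For each $\xi$, let $A_{n,\xi}$ be the sum of $\eta L_{n',\xi}-9\eta^2V_{n',\xi}$ over the earlier slots $n'$ with the same parity as $n$.
2. For each request $t$ in the slot, set $Y_{t,\xi}=\delta\,[\exp A_{n,\xi}]_{u_t,i_t}$. If $T<36\ell\lambda$, set $Y_{t,\xi}=0$ instead.
3. Solve (4) and draw the bitrates from $\pi_t$.

By Condition 1, Step 1 uses only reported outcomes. Separating odd and even slots is the interleaving device of [6].

Each slot needs $H$ exponentials of matrices of order $U+I$. The size of (4) does not depend on $U$ or $I$. If $\mathcal R$ is an interval, then $Q$ is concave in $r$, so $\pi_t$ can be a point mass. In that case (4) is a convex program with $K+1$ variables and $O(H)$ constraints, whose multipliers give $p_t$. If $\mathcal R$ is finite, (4) is a linear program with $|\mathcal R|^K+1$ variables.

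### 3.3 Performance Analysis

#### 3.3.1 A Trace Inequality

Matrix exponential weights are usually analyzed with the Golden–Thompson inequality or Lieb's theorem. We use instead Stahl's theorem, formerly the Bessis–Moussa–Villani conjecture.

**Fact 1 (Stahl [13]).** *For Hermitian matrices $A$ and $X$, there is a finite positive measure $\nu$, supported between the extreme eigenvalues of $X$, such that $\operatorname{tr}e^{A+\tau X}=\int e^{\tau\zeta}d\nu(\zeta)$ for all real $\tau$.*

The statement in [13] takes $-X$ positive semidefinite and $\tau\ge0$. The form above follows by adding a multiple of the identity to $X$ and by analyticity.

**Lemma 3 (Unequal Variance Weights).** *Let $\alpha,\beta>0$ satisfy $\mathrm{LM}(\kappa,\kappa')\le\alpha\kappa+\beta\kappa'$ for all $\kappa,\kappa'>0$. Let $A$ be Hermitian and let $G$ be any matrix of the same order. Put $L=G+G^*$ and $V=\alpha GG^*+\beta G^*G$. If $\eta>0$ and $162\eta^2\|V\|\le1$, then*

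$$\operatorname{tr}e^{A+\eta L-9\eta^2V}\le\operatorname{tr}e^A+\eta\operatorname{tr}(e^AL).$$

*Proof.* Taking $\kappa=\kappa'$ gives $\alpha+\beta\ge1$. Hence $\|G\|^2\le2\|V\|$ and $\eta\|L\|\le2/9$. Thus all eigenvalues of $X=\eta L-9\eta^2V$ are at most one. Let $\varphi(\tau)=\operatorname{tr}e^{A+\tau X}$. Since $e^\zeta\le1+\zeta+\zeta^2$ for $\zeta\le1$, Fact 1 gives

$$\varphi(1)\le\varphi(0)+\varphi'(0)+\varphi''(0). \tag{7}$$

Work in an orthonormal eigenbasis of $e^A$, with eigenvalues $\kappa_a$. For any matrix $B$, define the norm

$$\|B\|_A^2=\sum_{a,b}\mathrm{LM}(\kappa_a,\kappa_b)|B_{ab}|^2.$$

Duhamel's formula gives

$$\varphi'(0)=\operatorname{tr}(e^AX),\qquad \varphi''(0)=\int_0^1\operatorname{tr}\big(e^{\tau A}Xe^{(1-\tau)A}X\big)d\tau=\|X\|_A^2 .$$

By symmetry of the logarithmic mean and the hypothesis on $\alpha$ and $\beta$,

$$\|G^*\|_A^2=\|G\|_A^2\le\sum_{a,b}(\alpha\kappa_a+\beta\kappa_b)|G_{ab}|^2=\operatorname{tr}(e^AV).$$

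Therefore $\|L\|_A^2\le4\operatorname{tr}(e^AV)$. Bounding the logarithmic mean by the arithmetic mean gives $\|V\|_A^2\le\operatorname{tr}(e^AV^2)\le\|V\|\operatorname{tr}(e^AV)$. Consequently,

$$\varphi''(0)\le2\eta^2\|L\|_A^2+162\eta^4\|V\|_A^2\le9\eta^2\operatorname{tr}(e^AV).$$

In (7), this cancels the term $-9\eta^2\operatorname{tr}(e^AV)$ of $\varphi'(0)$. $\blacksquare$

#### 3.3.2 Bound of the Regret

For use in Section 3.4, the next lemma allows any finite number of users, provided that at most $U$ of them have nonzero coefficients.

**Lemma 4 (Regret of the Forecasts).** *Assume Condition 1, and let $g_{t,\xi}$ be any numbers of modulus at most $2$. Let $|b_{i,\xi}|\le1$. Suppose that $\sum_\xi|a_{u,\xi}|^2/w_\xi\le\Lambda$ for every $u$, and that this sum is nonzero for at most $U$ users. Then Steps 1 and 2 ensure*

$$\operatorname{Re}\sum_t\sum_\xi\big(a_{u_t,\xi}\overline{b_{i_t,\xi}}-Y_{t,\xi}\big)g_{t,\xi}\le24\Lambda\min\{T,\sqrt{T\ell\lambda}\}. \tag{8}$$

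*Proof.* Suppose first that $T<36\ell\lambda$. By Cauchy–Schwarz, $\sum_\xi|a_{u,\xi}|\le\Lambda$. The left side is then at most $2\Lambda T\le12\Lambda\sqrt{T\ell\lambda}$, which proves (8). From now on, let $T\ge36\ell\lambda$, so that the minimum in (8) is its second term.

*Step 1: Lemma 3 applies.* Monotonicity and homogeneity give

$$\mathrm{LM}(\kappa,\kappa')\le\ell_*\max\Big\{\frac{\kappa}{\sqrt{IC}},\frac{\kappa'}{\sqrt{UD}}\Big\}\le\alpha\kappa+\beta\kappa'.$$

From (6),

$$\alpha IC+\beta UD=2\ell,\qquad \alpha+\beta=\frac{2\ell}{\sqrt{UDIC}}. \tag{9}$$

Fix a slot and a frequency, and omit their subscripts. For any vector $v$, Condition 1 and Cauchy–Schwarz give

$$\|G^*v\|^2\le C\sum_t|v_{u_t}|^2,\qquad \|Gv\|^2\le D\sum_t|v_{i_t}|^2, \tag{10}$$

where $t$ ranges over the slot. In particular, $\|G\|^2\le DC$. Since $\sqrt{UDIC}\le\ell$,

$$\eta^2\|V\|\le\eta^2(\alpha+\beta)DC=\frac{2\lambda\sqrt{UDIC}}{9T}\le\frac1{162}.$$

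*Step 2: The benchmark as a rank-one matrix.* For each $\xi$, define a vector $v_\xi$ by

$$v_{\xi,u}=(I/U)^{1/4}w_\xi^{-1/2}a_{u,\xi},\qquad v_{\xi,i}=(U/I)^{1/4}w_\xi^{1/2}b_{i,\xi}.$$

Then

$$\sum_\xi|v_{\xi,u}|^2\le\Lambda\sqrt{I/U},\qquad \sum_\xi|v_{\xi,i}|^2\le\Lambda\sqrt{U/I},\qquad \sum_\xi\|v_\xi\|^2\le2\Lambda\sqrt{UI}. \tag{11}$$

In particular, $\ln(1+\|v_\xi\|^2/\delta)\le\lambda$. Every Hermitian $Z$ satisfies $\operatorname{tr}(ZL_{n,\xi})=\operatorname{Re}\sum_{t\text{ in slot }n}Z_{u_t,i_t}g_{t,\xi}$. Hence the left side of (8) equals $\sum_{n,\xi}E_{n,\xi}$, where

$$E_{n,\xi}=v_\xi^*L_{n,\xi}v_\xi-\delta\operatorname{tr}(e^{A_{n,\xi}}L_{n,\xi}).$$

*Step 3: One frequency and one parity.* Fix $\xi$ and omit it from the notation. Let $n$ range over the slots of one parity, and let $A=\sum_n(\eta L_n-9\eta^2V_n)$. Denote the order of $A$ by $d$ and its largest eigenvalue by $\zeta$. Telescoping Lemma 3 gives

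$$\eta\sum_n\operatorname{tr}(e^{A_n}L_n)\ge\operatorname{tr}e^A-d\ge(e^\zeta-1-\zeta)+\operatorname{tr}A. \tag{12}$$

The last step uses $e^\tau-1-\tau\ge0$ at the other eigenvalues. This way of removing the dimension comes from matrix concentration [14].

For $m\ge0$, the minimum of $\delta(e^\tau-1-\tau)-m\tau$ over $\tau$ is

$$m-(m+\delta)\ln(1+m/\delta)\ge-m\ln(1+m/\delta).$$

Taking $m=\|v\|^2$ yields $\delta(e^\zeta-1-\zeta)\ge v^*Av-\lambda\|v\|^2$. Substitute this into (12) and use $\operatorname{tr}L_n=0$. We obtain

$$\sum_nE_n\le\frac{\lambda\|v\|^2}{\eta}+9\eta\sum_n\big(v^*V_nv+\delta\operatorname{tr}V_n\big). \tag{13}$$

*Step 4: Summation.* By (9)–(11), summing over all slots and frequencies gives

$$\sum_{n,\xi}v_\xi^*V_{n,\xi}v_\xi\le T\Lambda\big(\alpha C\sqrt{I/U}+\beta D\sqrt{U/I}\big)=\frac{2T\Lambda\ell}{\sqrt{UI}}.$$

No pair is repeated within a slot, so $\operatorname{tr}(G_{n,\xi}G_{n,\xi}^*)$ is at most the number of requests in slot $n$. Hence

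$$\delta\sum_{n,\xi}\operatorname{tr}V_{n,\xi}\le\delta HT(\alpha+\beta)=\frac{2T\Lambda\ell}{\sqrt{UI}}.$$

Summing (13) over all frequencies and both parities now gives

$$\sum_{n,\xi}E_{n,\xi}\le\frac{4\lambda\Lambda\sqrt{UI}}{\eta}+\frac{36\eta T\Lambda\ell}{\sqrt{UI}}=24\Lambda\sqrt{T\ell\lambda}.\qquad\blacksquare$$

**Theorem 1 (Regret Without a Reference).** *Under Condition 1, REF360 satisfies*

$$\mathrm{Reg}\le24\Lambda\min\{T,\sqrt{T\ell\lambda}\}.$$

*Proof.* Fix the profiles and references in (2), and sum Lemma 2 over the requests. By Lemma 1, we may apply Lemma 4 with $a_{u,\xi}=a_\xi(x_u)$ and $b_{i,\xi}=\chi_\xi(s_i)$. $\blacksquare$

If every user watches the video once, then $T=UI$, and the regret per request is at most $24\Lambda\sqrt{\lambda\,\mathrm{LM}(D/I,C/U)}$. Thus it is governed by the buffer as a fraction of the video, and by the fraction of the audience at the same point of the video.

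### 3.4 Algorithm Modification

Preferences may change during a video. Let $\mathrm{Reg}_S$ be defined as in (2), with a profile $x_{u,i}$ for each user and segment, subject to $x_{u,i}\ne x_{u,i+1}$ for at most $S$ pairs $(u,i)$. We assume that $S$ is known.

For each level $d=0,\dots,\lceil\log_2I\rceil$, run Steps 1 and 2 with the pair $(u_t,\lceil i_t/2^d\rceil)$ in the role of the user. In all parameters, replace $U$ by $2(U+S)$. Add the forecasts of all levels, solve (4) once, and give the same feedback (5) to every level. Combining learners by adding their predictions is an idea from [15].

**Theorem 2 (Changing Preferences).** *Let $\ell_S$ and $\lambda_S$ be $\ell$ and $\lambda$ with $U$ replaced by $2(U+S)$. Under Condition 1, the modified algorithm satisfies*

$$\mathrm{Reg}_S\le24\Lambda\,(1+\lceil\log_2I\rceil)\sqrt{T\ell_S\lambda_S}.$$

*Proof.* Over all users, the benchmark has at most $U+S$ maximal runs of segments with a constant profile. Each run is the disjoint union of its maximal dyadic subintervals, of which at most two have any given length.

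At level $d$, assign the coefficients $a_\xi(x)$ to each such user–interval pair of length $2^d$, where $x$ is the profile of the run. Assign zero to all other pairs. At most $2(U+S)$ pairs are nonzero at each level, and every level satisfies Condition 1.

For each request, the coefficients of the levels add up to $a_\xi(x_{u_t,i_t})$. The sum of the bounds in Lemma 2 therefore splits into one expression of the form (8) per level. Lemma 4 bounds each of them. $\blacksquare$

## 4 Performance Limits

We now compare REF360 with the best possible online algorithm, without restricting its running time. We treat general requests first, and then a single viewing by each user.

### 4.1 Instances

**Condition 2 (Two Opposite FoVs).** *The number $N$ is even, $F_1$ and $F_2$ are integers, and $F_2\le N/2$. The utility is $\upsilon(\mu)=\gamma\mu$, and $\theta^*=(\gamma+l^E)/2$ lies in $[\theta_0,\theta_1]$.*

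The geometric requirement covers a $1\times2$ grid with a one-tile FoV and a $4\times4$ grid with a $2\times2$ FoV. Let $W_0=\theta^*F\Delta$.

**Lemma 5 (Reduction to Signs).** *Assume Condition 2 and fix a schedule of requests. Divide the requests into classes, each within one slot. Give the classes independent uniform signs, and let $\epsilon_t$ be the sign of request $t$. For every algorithm, some outcomes, reported at the ends of their slots, force expected regret at least*

$$W_0\ \mathbb E\max_{a\in\{\pm1\}^U,\ b\in\{\pm1\}^I}\ \sum_ta_{u_t}b_{i_t}\epsilon_t. \tag{14}$$

*Proof.* Use the price $\theta^*$ throughout. Place the FoV at $z^+=(0,0)$ or $z^-=(0,N/2)$ according to $\epsilon_t$. These two FoVs cover disjoint sets of tiles.

The decision for request $t$ is independent of $\epsilon_t$. Each tile in the two FoVs is seen with probability $1/2$, so its expected reward equals its price. The other tiles only incur their price, and the intra-segment loss is nonnegative. Hence the expected QoE is at most $q_0=-\theta^*(K-2F)R_{\min}$.

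Let $r^\pm$ equal $R_{\max}$ on the FoV at $z^\pm$ and $R_{\min}$ elsewhere. The shift $(0,N/2)$ exchanges $r^+$ and $r^-$. Give user $u$ the profile $r^{a_u}$. Give segment $i$ the reference $(0,0)$ if $b_i=1$, and $(0,N/2)$ otherwise. This benchmark has no intra-segment loss, and it earns $q_0+W_0a_{u_t}b_{i_t}\epsilon_t$ on request $t$.

Thus (14) bounds the regret averaged over the signs, and some choice of signs attains it. $\blacksquare$

With two tiles and every pair requested once, the benchmark on these outcomes equals $W_0\max_{a,b}\sum_{u,i}a_ub_i\epsilon_{u,i}$. This is the Gale–Berlekamp switching problem, which is NP-hard [16]. Hence the benchmark in (2) is NP-hard to compute.

### 4.2 General Requests

**Theorem 3 (Minimax Regret).** *Assume Condition 2. For all $U,I,T,D,C$ and every algorithm, some sequence satisfying Condition 1 forces expected regret at least*

$$\frac{W_0}{15}\min\{T,\sqrt{T\ell\lambda_0}\}.$$

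*Proof.* Let $P=U/C$ and $J=I/D$. Expression (14) and Condition 1 are symmetric under exchanging users with segments and $C$ with $D$. We may therefore assume $P\le J$.

Form $\lfloor P\rfloor$ groups of $C$ users and $\lfloor J\rfloor$ blocks of $D$ segments. A matching between groups and blocks defines an admissible slot, in which each matched user requests the whole matched block. Set

$$c=\lceil J/P\rceil,\qquad k_0=\Big\lfloor\frac{\ln J}{\ln(e(c+1))}\Big\rfloor,\qquad k=\max\{1,k_0\}.$$

*Step 1: A colored graph.* We construct a bipartite graph between groups and blocks with at least $kJ/2$ edges. Its edges are colored so that:

- the color classes are matchings of equal size;
- for any signs given to the colors, there are vertex signs whose product along each edge is the sign of its color.

If $k_0=0$, take a star with $\lfloor J\rfloor$ edges, each of its own color.

Otherwise, let $m=k(c+1)-1$. Take the $(k-1)$-subsets of $\{1,\dots,m\}$ as groups and the $k$-subsets as blocks. Join $\mathcal S$ to $\mathcal S\cup\{\kappa\}$ with color $\kappa$, for each $\kappa\notin\mathcal S$. Each color is a matching of size $\binom{m-1}{k-1}$. To obtain the second property, give each subset the product of the signs of its elements. This is the Hadamard code on two layers of the cube; related bipartite subset graphs are used for locally decodable codes in [17].

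We have

$$\binom mk=c\binom m{k-1},\qquad \binom mk\le(e(c+1))^k\le J.$$

Take $\lfloor J/\binom mk\rfloor$ disjoint copies of this graph, with the same colors. They use between $J/2$ and $J$ blocks, and at most $J/c\le P$ groups. Every block used has degree $k$, as required.

*Step 2: The requests.* A *pass* uses one slot for each color. It contains $B\ge DCkJ/2$ requests. Give each slot its own independent sign.

If $T<B$, use the first $T$ requests of one pass. All their signs can be matched, so (14) equals $W_0T$.

Otherwise, use $n=\lfloor T/B\rfloor\ge T/(2B)$ passes. Assign to each color the majority of its $n$ signs. By Khintchine's inequality, a sum of $n$ independent signs has expected modulus at least $\sqrt{n/2}$. Hence (14) is at least $W_0B\sqrt{n/2}\ge W_0\sqrt{TB}/2$.

*Step 3: The size of a pass.* Let $\tau=\ln(J/P)$. Then

$$\ell=DCJ\,\frac{1-e^{-\tau}}{\tau}\le\frac{2DCJ}{1+\tau},$$

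where the first quotient is read as one at $\tau=0$. Since $c+1\le3J/P$, we have $\ln(e(c+1))\le3(1+\tau)$. Thus $\ln J\le3(k_0+1)(1+\tau)\le6k(1+\tau)$, and

$$\lambda_0\le1+2\ln J\le13k(1+\tau).$$

It follows that $\ell\lambda_0\le26DCkJ\le52B$. Since $2\sqrt{52}<15$, the theorem follows. $\blacksquare$

Since $\lambda\le\lambda_0\ln(3H)$, Theorems 1 and 3 differ by a factor of at most $360(\Lambda/W_0)\sqrt{\ln(3H)}$. This factor does not depend on $U,I,T,D,C$. It grows as $O(\log H)$ when the tiling is refined.

### 4.3 A Single Viewing by Each User

The schedule in Theorem 3 lets users skip and replay segments. We next consider an ordinary audience. Suppose that $P=U/C$ and $J=I/D$ are integers, and that each block consists of consecutive segments. In the *staggered schedule*, group $p$ requests block $q$ in slot $p+q$. Every user watches the whole video once and in order, so $T=UI$.

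We use the following consequence of the theorem of Salem and Zygmund.

**Fact 2 (Salem and Zygmund [18]).** *There is an absolute constant $c_0>0$ such that, for independent uniform signs and every $m\ge1$,*

$$\mathbb E\max_{\zeta\in\mathbb R}\Big|\sum_{n=1}^m\epsilon_ne^{\mathrm jn\zeta}\Big|\ge c_0\sqrt{m\ln(em)}.$$

**Theorem 4 (Staggered Audience).** *Assume Condition 2. There is an absolute constant $c_1>0$ such that, on the staggered schedule, every algorithm has worst-case expected regret at least*

$$c_1W_0\sqrt{T\big(\max\{UD,IC\}+\lambda_0\min\{UD,IC\}\big)}.$$

*Proof.* By symmetry, assume $P\le J$, that is, $UD\le IC$. We apply Lemma 5 twice.

First, give each group–block pair an independent sign. Take $a\equiv1$, and give each block the majority of its $P$ signs. Then (14) is at least

$$W_0DCJ\sqrt{P/2}=W_0\sqrt{T\cdot IC/2}. \tag{15}$$

Second, give each slot $n$ a single sign $\epsilon_n$. Let $m_n$ be the number of pairs with $p+q=n$. Splitting the two exponentials into real and imaginary parts gives, for every $\zeta$,

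$$\Big|\sum_nm_n\epsilon_ne^{\mathrm jn\zeta}\Big|=\Big|\sum_{p,q}e^{\mathrm jp\zeta}e^{\mathrm jq\zeta}\epsilon_{p+q}\Big|\le4\max_{a,b}\sum_{p,q}a_pb_q\epsilon_{p+q}.$$

We have $m_n=\min\{n-1,P,P+J+1-n\}$. This is at least $P/2$ for the $J$ consecutive slots starting at $\lceil P/2\rceil+1$.

The expected maximum over $\zeta$ of the left side is convex and even in each $m_n$, and hence nondecreasing in each $m_n\ge0$. We may therefore lower $m_n$ to $P/2$ on these $J$ slots and to zero elsewhere. By Fact 2, (14) is at least

$$\frac{c_0}{8}W_0DCP\sqrt{J\ln(eJ)}=\frac{c_0}{8}W_0\sqrt{T\cdot UD\ln(eJ)}. \tag{16}$$

Since $\ln(eJ)\ge\lambda_0/2$, the larger of (15) and (16) gives the claim. $\blacksquare$

For a fixed tiling, Theorem 4 matches Theorem 1 when $UD$ and $IC$ are within a constant factor. It also matches when the larger exceeds the smaller by a fixed positive power of $UI/(DC)$.

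For example, let $U=I$ and $C=D=1$. The minimax regret of the staggered audience is then $\Theta(U^{3/2}\sqrt{\log U})$. If the same requests are served one at a time with immediate feedback, exponential weights over all benchmarks achieves $O(U^{3/2})$ for a finite bitrate set. The logarithm is therefore a cost of concurrent viewing.

The results also bound the value of a supplied reference. Exchanging the roles of $a$ and $b$ in (15) gives the lower bound $W_0\sqrt{T\cdot UD/2}$ with $b\equiv1$, that is, with a reference known in advance. If $U/C\ge I/D$, then $\ell\le UD$. For such an audience, REF360 is within a factor $O(\sqrt{\lambda_0})$ of the best regret achievable with a given reference. The factor is constant once $UD/(IC)$ exceeds a fixed positive power of $UI/(DC)$.

## 5 Conclusion

We showed that a server can compete with the best reference FoVs and personal profiles without being given either. For a fixed tiling under Condition 2, the minimax regret is $\Theta(\min\{T,\sqrt{T\ell\lambda_0}\})$, where $\ell$ is the logarithmic mean of $UD$ and $IC$. REF360 attains this rate in time polynomial in $U$, $I$, and $T$. As in [1], the guarantees concern the per-segment objective on a toroidal tiling.

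Three questions remain open. First, for a single viewing, Theorems 1 and 4 leave a gap of at most $O(\sqrt{\lambda_0})$ at intermediate ratios of $UD$ to $IC$. Second, we have not shown that the dependence on $\rho$ and $H$ is optimal. Third, for a finite bitrate set, our formulation of (4) has size exponential in the number of tiles, and a faster solution would be needed for fine tilings.

## References

[1] M. Tang and V. W. S. Wong, "Online bitrate selection for viewport adaptive 360-degree video streaming," arXiv:2005.02479, 2020.

[2] A. Zeynali, M. Sahebdel, M. Hajiesmaili, and R. K. Sitaraman, "BOLA360: Near-optimal view and bitrate adaptation for 360-degree video streaming," arXiv:2309.04023.

[3] L. Xie, X. Zhang, and Z. Guo, "CLS: A cross-user learning based system for improving QoE in 360-degree video adaptive streaming," in *Proc. ACM Multimedia*, 2018.

[4] P. Christiano, "Online local learning via semidefinite programming," in *Proc. ACM STOC*, 2014.

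[5] P. Awasthi, M. Charikar, K. A. Lai, and A. Risteski, "Label optimal regret bounds for online local learning," in *Proc. COLT*, 2015.

[6] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 7, 2002.

[7] P. Joulani, A. György, and C. Szepesvári, "Online learning under delayed feedback," in *Proc. ICML*, 2013.

[8] A. Ryabchenko, I. Attias, and D. M. Roy, "A reduction from delayed to immediate feedback for online convex optimization with improved guarantees," arXiv:2602.02634, 2026.

[9] E. Hazan, S. Kale, and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," in *Proc. COLT*, 2012.

[10] D. J. Foster, A. Rakhlin, and K. Sridharan, "Online learning: Sufficient statistics and the Burkholder method," in *Proc. COLT*, 2018.

[11] A. S. Bandeira, M. Charikar, A. Singer, and A. Zhu, "Multireference alignment using semidefinite programming," in *Proc. ITCS*, 2014.

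[12] A. Cutkosky and F. Orabona, "Black-box reductions for parameter-free online learning in Banach spaces," in *Proc. COLT*, 2018.

[13] H. R. Stahl, "Proof of the BMV conjecture," *Acta Math.*, vol. 211, pp. 255–290, 2013.

[14] S. Minsker, "On some extensions of Bernstein's inequality for self-adjoint operators," *Statist. Probab. Lett.*, vol. 127, 2017.

[15] A. Cutkosky, "Combining online learning guarantees," in *Proc. COLT*, 2019.

[16] R. M. Roth and K. Viswanathan, "On the hardness of decoding the Gale–Berlekamp code," *IEEE Trans. Inf. Theory*, vol. 54, no. 3, 2008.

[17] O. Janzer and P. Manohar, "A $k^{q/(q-2)}$ lower bound for odd query locally decodable codes from bipartite Kikuchi graphs," arXiv:2411.14276, 2024.

[18] R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," *Acta Math.*, vol. 91, pp. 245–301, 1954.
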